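\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cleveref}

\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \Spd {\mathrm{SPD}}
\def \St {\mathrm{St}}
\def \tr {\operatorname{tr}}
\def \sym {\operatorname{sym}}
\def \diag {\operatorname{diag}}
\def \cond {\operatorname{cond}}
\def \calM {\mathcal{M}}
\def \calF {\mathcal{F}}
\def \calS {\mathcal{S}}
\def \calJ {\mathcal{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp acceleration by depth in collapsed congruence-based architectures for positive-definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stack of congruence layers with semi-orthogonal weights and inactive rectifiers represents the same functions as a single layer. Oswald and Massart, who proved this collapse, left open whether the redundant layers can speed up training. We determine by how much they can. Near a minimizer, depth $L$ accelerates constant-step Riemannian gradient descent by a factor of at most $L$ for the canonical metric, and at most $(L+1)/2$ for the Euclidean one. Both factors are sharp: on an explicit two-class problem, gradient descent from random weights comes arbitrarily close to them, because the first layer finds the direction of largest curvature. We then prove that, for any non-increasing widths, stochastic gradient descent near a well-specified minimizer sorts the hidden subspaces by curvature. When the Hessian is a Kronecker product, this yields a best-conditioned factorization of the minimizer.
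\end{abstract}

\begin{IEEEkeywords}
Positive-definite matrices, SPDNet, Stiefel manifold, Overparameterization, Preconditioning.
\end{IEEEkeywords}

\section{Introduction}

Covariance descriptors of signals and images are symmetric positive-definite (SPD) matrices, and SPDNet \cite{huang} is a standard neural network for classifying them. It alternates BiMap layers
\begin{equation} \label{eq:bimap}
X \mapsto WXW^\top, \qquad WW^\top = I,
\end{equation}
with ReEig layers, which raise small eigenvalues to a threshold. Oswald and Massart \cite{oswald} showed that depth adds nothing to the expressivity of this architecture. In particular, on data whose eigenvalues exceed the threshold, the whole stack is one map of the form \eqref{eq:bimap}. Maia et al.\ \cite{maia} reach the same conclusion and measure no gain in accuracy from depth.

One may hope to strengthen this collapse, and to show that the redundant layers are also useless for training. The question is raised in \cite[Rem.~2]{oswald}, which suggests that they might instead precondition or regularize, as unconstrained linear layers do \cite{arora}. The closest result supports the first view. Ablin \cite{ablin} proved that Riemannian gradient descent on a product of \emph{square} orthogonal matrices is gradient descent on a single one, with a rescaled step. For rectangular orthonormal factors and one unconstrained factor, Qin et al.\ \cite{qin} obtained a local rate that deteriorates with depth.

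Outside the orthogonal setting, equivalent minimizers of an overparameterized network can have different condition numbers \cite{sareen}. Large steps tend to reduce the top eigenvalue of the Hessian \cite{lewkowycz,damian}, and label noise reduces its trace \cite{blanc,li}. We show that, for semi-orthogonal layers, these two known effects produce the largest acceleration that the architecture permits. \\

\noindent \textbf{Contributions:}
In \Cref{sec:bound}, we bound the convergence factor of the collapsed network from below. In \Cref{sec:example}, we construct a problem on which gradient descent with a constant step, started from random weights, matches this bound up to a factor arbitrarily close to one. The proof is global, and rests on a quantity that increases at every step, even while the loss oscillates. In \Cref{sec:sgd}, we allow general widths and losses, and identify the preconditioner that stochastic gradient descent (SGD) selects.

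\noindent \textbf{Notations:} $\Spd(n)$ is the set of $n\times n$ SPD matrices, and $\St(d,k)$ the set of orthonormal $k$-frames of $\R^d$. We write $v_1,\dots,v_d$ for the standard basis, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\sym(A)=(A+A^\top)/2$. For an operator with positive eigenvalues, $\cond$ is the ratio of the largest to the smallest. A superscript $+$ denotes the value after one training step.

\section{Problem formulation} \label{sec:prob}

Fix widths $d=d_0\ge d_1\ge\dots\ge d_L=p$ with $n=d-p\geq 1$, and weights $W_\ell\in\R^{d_\ell\times d_{\ell-1}}$ with orthonormal rows. We assume that the spectra of the data lie in an interval on which the activation is the identity. By \cite[Prop.~2]{oswald}, the feature extractor is then \eqref{eq:bimap} with
\[ W=W_L\cdots W_1, \]
so the loss is a function $F(W)$, which we take to be smooth.

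We also assume that $F(OW)=F(W)$ for every orthogonal $O$. This is automatic when $p=1$. It also holds when the classifier compares compressed matrices through any of the five distances of \cite[Sec.~V]{oswald}. The Riemannian gradient $G$ of $F$ then satisfies $GW^\top=0$. The gradient received by layer $\ell$ is
\[ G_\ell=(W_L\cdots W_{\ell+1})^\top G\,(W_{\ell-1}\cdots W_1)^\top, \]
up to a normal term $SW_\ell$, $S=S^\top$, which the following two standard schemes ignore.

\begin{definition} \label{def:schemes}
All layers are updated simultaneously, with the same step size $\eta>0$.
\begin{itemize}
\item The \emph{polar scheme} (Euclidean metric, see \cite{absil}) sets $W_\ell^+=(ZZ^\top)^{-1/2}Z$, where
\[ Z=W_\ell-\eta\big(G_\ell-\sym(G_\ell W_\ell^\top)W_\ell\big). \]
\item The \emph{Cayley scheme} (canonical metric, see \cite{wen}) sets
\[ W_\ell^+=W_\ell\big(I+\tfrac\eta2\Omega_\ell\big)^{-1}\big(I-\tfrac\eta2\Omega_\ell\big), \]
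where $\Omega_\ell=W_\ell^\top G_\ell-G_\ell^\top W_\ell$.
\end{itemize}
We put $\alpha=1/2$ for the first scheme and $\alpha=1$ for the second.
\end{definition}

A step uses one gradient of $F$ whatever the depth, so we compare depths by counting steps.

Let $Y_\ell=W_\ell\cdots W_1$, with $Y_0=I$. The matrices $P_\ell=Y_\ell^\top Y_\ell$ project onto nested subspaces of $\R^d$, and $\Pi_k=P_{k-1}-P_k$ projects onto the directions discarded by layer $k$. We define
\begin{equation} \label{eq:M}
M=\sum_{k=1}^L c_k\Pi_k, \qquad c_k=1+\alpha(k-1).
\end{equation}
The nonzero eigenvalues $m_1\le\dots\le m_n$ of $M$ depend only on the widths and the scheme. Their ratio
\[ \chi=m_n/m_1\le c_L \]
equals $c_L$ whenever the first and last layers reduce the dimension. Note that $c_L$ is $(L+1)/2$ or $L$, and that $\chi=1$ for a single layer.

\section{A limit on the acceleration due to depth} \label{sec:bound}

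In this section, we prove that depth accelerates local convergence by at most the factor $\chi$. We first compute one step, by adapting the calculation of \cite{ablin} to rectangular layers. The second-order terms are kept because they drive the effects studied later.

\begin{lemma} \label{lem:step}
Let $\tau_1=1$ and $\tau_\ell=\alpha$ for $\ell\ge2$, and set
\begin{align*}
\xi_\ell&=W^\top GP_{\ell-1}-P_{\ell-1}G^\top W,\\
R&=e^{-\eta\tau_L\xi_L}\cdots e^{-\eta\tau_1\xi_1}.
\end{align*}
Then $W^+=WR$ and $M^+=R^\top MR$, up to errors $O(\|\eta G\|^3)$. In particular,
\begin{equation} \label{eq:first}
W^+=W-\eta GM+O(\|\eta G\|^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $A_\ell=W_\ell\Omega_\ell W_\ell^\top$. We claim that
\begin{equation} \label{eq:layer}
W_\ell^+=e^{\eta(1-\alpha)A_\ell}\,W_\ell\,e^{-\eta\Omega_\ell}+O(\|\eta G\|^3).
\end{equation}
This is clear for the Cayley scheme. For the polar scheme, put $E=G_\ell(I-W_\ell^\top W_\ell)$ and $D=E+\frac12A_\ell W_\ell$, so that $Z=W_\ell-\eta D$. We have
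\begin{align*}
W_\ell\Omega_\ell&=A_\ell W_\ell+E,\\
W_\ell\Omega_\ell^2&=A_\ell^2W_\ell+A_\ell E-EE^\top W_\ell,
\end{align*}
and $DD^\top=EE^\top-\frac14A_\ell^2$. Both sides of \eqref{eq:layer} therefore expand as $W_\ell-\eta D-\frac{\eta^2}{2}DD^\top W_\ell$.

From $G_\ell=Y_\ell W^\top GY_{\ell-1}^\top$ we get $\Omega_\ell=Y_{\ell-1}\xi_1Y_{\ell-1}^\top$. Hence $A_\ell=\Omega_{\ell+1}$ for $\ell<L$, and $A_L=0$. Since $\xi_\ell=P_{\ell-1}\xi_1P_{\ell-1}$, we also have $\Omega_\ell Y_{\ell-1}=Y_{\ell-1}\xi_\ell$. Multiplying the relations \eqref{eq:layer} gives, up to the same error,
\[ Y_k^+=e^{\eta(1-\alpha)A_k}\,Y_k\,e^{-\eta\tau_k\xi_k}\cdots e^{-\eta\tau_1\xi_1}. \]
For $k=L$ this is $WR$. As $\xi_\ell$ commutes with $P_k$ for $\ell>k$, it also gives $P_k^+=R^\top P_kR$ for all $k$. Finally, $W\xi_\ell=GP_{\ell-1}$ and $c_k=\tau_1+\dots+\tau_k$, so $\sum_\ell\tau_\ell W\xi_\ell=GM$.
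\end{proof}

Let $W_*$ be a local minimizer of $F$, and choose coordinates in which $W_*=[\,I_p\ \ 0\,]$. Up to an orthogonal factor on the left, a matrix with a nearby row space can be written as
\[ W=W_*e^{\hat x}, \qquad \hat x=\begin{bmatrix}0&x\\-x^\top&0\end{bmatrix}, \qquad x\in\R^{p\times n}. \]
The matrix \eqref{eq:M} then has the form $e^{-\hat x}(0\oplus M)e^{\hat x}$. In this chart, $M$ and $\Pi_k$ denote the corresponding $n\times n$ blocks. Let $H$ be the Hessian of $x\mapsto F(W_*e^{\hat x})$ at $0$. We assume that $H$ is positive-definite, and write $\kappa=\cond(H)$.

Every factorization of $W_*$ is a fixed point of training. By \eqref{eq:first}, the linearized iteration at this point is
\[ x^+=(I-\eta\calM H)x, \qquad \text{where } \calM y=yM. \]
We call its spectral radius $\rho$ the \emph{convergence factor}.

\begin{proposition} \label{prop:bound}
For every factorization of $W_*$ and every step size,
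\begin{equation} \label{eq:bound}
\cond(\calM H)\ge\frac{\kappa}{\chi}, \qquad \rho\ge1-\frac{2\chi}{\kappa}.
\end{equation}
Assume moreover that $Hx=SxK$, where $S\in\Spd(p)$, and $K\in\Spd(n)$ has eigenvalues $k_1\ge\dots\ge k_n$. Then
\begin{equation} \label{eq:best}
\cond(\calM H)\ge\cond(S)\,\frac{\max_i m_ik_i}{\min_i m_ik_i}.
\end{equation}
Equality holds when $M$ is \emph{sorted against} $K$, meaning that $M=\diag(m_i)$ and $K=\diag(k_i)$ in a common orthonormal basis.
\end{proposition}

\begin{proof}
The extreme eigenvalues of $\calM H$ are the extreme values of $\langle x,Hx\rangle/\langle x,\calM^{-1}x\rangle$. The largest is thus at least $m_1\lambda_{\max}(H)$, and the smallest is at most $m_n\lambda_{\min}(H)$. This bounds $\kappa'=\cond(\calM H)$. Minimizing over $\eta$ gives $\rho\ge(\kappa'-1)/(\kappa'+1)\ge1-2/\kappa'$.

If $Hx=SxK$, then $\kappa'=\cond(S)\cond(KM)$. By a dimension count, the span of the eigenvectors for $k_1,\dots,k_i$ meets the span of those for $m_i,\dots,m_n$ in a nonzero vector $y$. It satisfies $y^\top Ky\ge m_ik_i\,y^\top M^{-1}y$, so $\lambda_{\max}(KM)\ge m_ik_i$. Symmetrically, $\lambda_{\min}(KM)\le m_ik_i$. The equality case is immediate.
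\end{proof}

\begin{remark}
The original SPDNet update \cite[Eq.~(7)]{huang} moves along $G_\ell(I-W_\ell^\top W_\ell)$ only. To first order, it changes $W$ by $-\eta\sum_kG\Pi_k=-\eta G$, so it has no preconditioner. The accelerations below need the full Stiefel gradient.
\end{remark}

\section{Attaining the limit with gradient descent} \label{sec:example}

Equality in \eqref{eq:bound} requires hidden subspaces that are aligned with the Hessian, and random weights have no such alignment. We next give a problem on which training creates it.

Let $d\ge3$ and $L\ge2$, and take the widths $(d,d-1,\dots,d-1,1)$, so that $\chi=c_L$. Fix $\lambda\in(1/2,1)$ and $1=h_2<\dots<h_{d-1}$. For $0\le\mu<1/(2\chi h_{d-1})$, let
\[ N=\diag(0,\mu h_2,\dots,\mu h_{d-1},\lambda), \qquad B=I-N. \]
Consider two classes with prototypes $B$ and $\frac{1-\lambda}{2}I$, and write $W=w^\top$. The affine-invariant distance between the compressed prototypes is $\log(w^\top Bw)$ plus a constant. We maximize it by minimizing
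\begin{equation} \label{eq:loss}
F(w)=-\tfrac12\log(w^\top Bw).
\end{equation}
For $\mu>0$, the critical points are $\pm v_i$, with Hessian $H_i=I-B/B_{ii}$ on $v_i^\perp$. The minimizers are $\pm v_1$, and $\kappa=\lambda/\mu$.

\begin{theorem} \label{thm:gd}
Draw the initial weights independently and uniformly, and train on \eqref{eq:loss} by either scheme with $\eta=2$. With probability tending to one as $\mu\to0^+$, the iterates $w_t$ converge to a minimizer $w_\infty$, and
\[ \limsup_{t\to\infty}\|w_t-w_\infty\|^{1/t}\le1-\lambda^2\,\frac{2\chi}{\kappa}. \]
\end{theorem}

Since $\lambda$ can be taken arbitrarily close to $1$, the factor $\chi$ in \eqref{eq:bound} cannot be lowered. By the same bound, a single layer has $\rho\ge1-2/\kappa$ on this problem for every step size.

The proof uses a classical fact on unstable fixed points (see, e.g., \cite{lee}). We include the argument because our map need not be invertible.

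\begin{lemma} \label{lem:null}
Let $\Phi$ be an analytic map from a compact connected analytic manifold to itself, whose differential is invertible at some point. Then preimages of null sets are null. Moreover, almost no orbit converges to a fixed point at which the differential has an eigenvalue of modulus larger than one.
\end{lemma}

\begin{proof}
The singular points of $\Phi$ form a proper analytic subset, hence a null set. Elsewhere $\Phi$ is a local diffeomorphism, which gives the first claim.

At a fixed point as in the statement, split the tangent space according to the eigenvalues of modulus $>1$ and $\le1$. For suitable norms and constants $\nu_1>\nu_2>1$, the differential stretches the first subspace by at least $\nu_1$ and the second by at most $\nu_2$. On a small coordinate ball, the nonlinear part of $\Phi$ has a small Lipschitz constant. Suppose that the difference of two points of the ball has its first component larger than its second. Then the same holds for their images, and the first component grows by a fixed factor larger than one. The points whose orbits stay in the ball therefore lie on a Lipschitz graph over the second subspace, which is null. Countably many such balls cover the fixed points in question, and the first claim concludes.
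\end{proof}

\begin{proof}[Proof of \Cref{thm:gd}]
Let $e$ be a unit vector spanning $\ker W_1$, so that
\[ M=ee^\top+\chi(I-ww^\top-ee^\top). \]
The pair $(w,e)$ determines the weights up to orthogonal changes of basis in the hidden layers, and both schemes commute with these changes. Training thus defines an analytic map $\Phi_\mu$ on the connected manifold $\St(d,2)$, the sign of $e^+$ being fixed in \eqref{eq:e} below. If $e_0$ is given a random sign, $(w_0,e_0)$ is uniform. We write
\begin{gather*}
u=v_d, \qquad a=u^\top e, \qquad b=w^\top Bw\in[1-\lambda,1],\\
g=w-Bw/b, \qquad \gamma=e^\top g,
\end{gather*}
so that $G=g^\top$. All constants are independent of $t$ and, unless stated otherwise, of $\mu$. Each vector $\xi_i\xi_jw$ is a multiple of $w$, so \Cref{lem:step} gives
\begin{equation} \label{eq:w}
w^+=\big(1+O(\|g\|^2)\big)w-2Mg+O(\|g\|^3).
\end{equation}

\emph{Step 1: a monotone quantity.} Put $\beta=0$ for the Cayley scheme and $\beta=1$ for the polar scheme. We claim that $e^+=y/\|y\|$, where
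\begin{equation} \label{eq:e}
y=e+\zeta(w-g), \qquad \zeta=\frac{2\gamma}{1+\|g\|^2+\beta\gamma^2}.
\end{equation}
For the Cayley scheme, $\Omega_1=wg^\top-gw^\top$, and
\[ (I-\Omega_1)y=e+\gamma w=(I+\Omega_1)e. \]
For the polar scheme,
\[ Z=W_1\big[I-w(g+\gamma e)^\top+gw^\top\big]. \]
The bracket maps $e$ to $e-2\gamma w$ and $w-g$ to $(1+\|g\|^2+\gamma^2)w$, so it maps $y$ to $e$. In both cases $W_1^+y=0$. Also $y\ne0$, because $w^\top y=\zeta$, and $y=e$ if $\zeta=0$. This proves the claim.

We have $\|y\|^2=1-\beta\zeta^2\gamma^2\le1$. Since $w-g=Bw/b$ and $e^\top w=0$, the cross term in $y^\top B^{-1}y$ vanishes. Hence
\begin{equation} \label{eq:mono}
(e^+)^\top B^{-1}e^+\ge y^\top B^{-1}y=e^\top B^{-1}e+\zeta^2/b.
\end{equation}
Now $g$ is bounded, and $e^\top B^{-1}e=1+\frac{\lambda}{1-\lambda}a^2+O(\mu)$. Every orbit therefore satisfies
\begin{equation} \label{eq:sum}
\sum_t\gamma_t^2<\infty, \qquad a_t^2\ge a_s^2-C\mu \quad (t\ge s).
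\end{equation}

\emph{Step 2: exceptional sets.} At a fixed point $(\pm v_i,e)$, the differential of $\Phi_\mu$ is block triangular, with diagonal blocks $I-2MH_i$ and $I$. At $(v_1,u)$, the first block has the nonzero eigenvalues $1-2\chi\mu h_j$ and $1-2\lambda$. So \Cref{lem:null} applies, including for $\mu=0$. If $\mu>0$ and $i\ne1$, then $H_i$ has a negative eigenvalue, and so does $MH_i$. Almost no orbit converges to such a point.

\emph{Step 3: alignment.} Let first $\mu=0$, and put $z=u^\top w$. Then
\[ b=1-\lambda z^2, \qquad g=\frac{\lambda z}{b}(u-zw), \qquad \gamma=\frac{\lambda za}{b}. \]
Almost surely $a_0\ne0$ and, by Step 2, $z_t\ne0$ for all $t$. Then \eqref{eq:sum} gives $\sum_tz_t^2<\infty$. By \eqref{eq:w},
\begin{gather*}
z^+=\big(1-2\theta(a)+O(z^2)\big)z,\\
\theta(a)=\lambda\big(\chi-(\chi-1)a^2\big).
\end{gather*}
Suppose that $\theta(a_t)\ge1$ for all $t$. Then $|z_{t+1}|\ge(1-Cz_t^2)|z_t|$. The product of these factors over large $t$ is positive, which contradicts $z_t\to0$. Hence $\theta(a_s)<1$ and $a_s\ne0$ at some finite time $s$.

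Fix such an initial point. The $s$-th iterate is continuous in $\mu$. By \eqref{eq:sum}, there is thus an $\varepsilon>0$ such that, for all small enough $\mu$,
\begin{equation} \label{eq:aligned}
\theta(a_t)\le1-\varepsilon, \qquad |a_t|\ge\varepsilon \qquad (t\ge s).
\end{equation}
From now on $\mu>0$ is small, $t\ge s$, and constants may depend on $\varepsilon$.

\emph{Step 4: convergence.} Since $N=\lambda uu^\top+O(\mu)$ and $|a|\ge\varepsilon$, every vector $q$ satisfies
\begin{equation} \label{eq:observe}
\|Nq\|\le C\big(|e^\top Nq|+\mu\|q\|\big).
\end{equation}
Let $f=w^\top Nw$. Then $bg=Nw-fw$ is the projection of $Nw$ on $w^\perp$, and $e^\top Nw=b\gamma$. So \eqref{eq:observe} gives $\|g\|\le C(|\gamma|+\mu)$.

Let $\Delta=w^+-w$, which is $O(\|g\|)$. By \eqref{eq:e}, $\|e^+-e\|\le C|\gamma|$, and so
\begin{align*}
e^\top N\Delta&=b^+\gamma^+-b\gamma+(e-e^+)^\top Nw^+\\
&=O(|\gamma|+|\gamma^+|).
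\end{align*}
We now use $2w^\top\Delta=-\|\Delta\|^2$, then \eqref{eq:w} with $g^\top Mg\ge\|g\|^2$, and \eqref{eq:observe} with $q=\Delta$:
\begin{align*}
f^+-f&=2b\,g^\top\Delta-f\|\Delta\|^2+\Delta^\top N\Delta\\
&\le-4(1-\lambda)\|g\|^2+C\|g\|^3\\
&\qquad+C\|g\|\big(|\gamma|+|\gamma^+|+\mu\|g\|\big)\\
&\le-(1-\lambda)\|g\|^2+C\big(\gamma^2+(\gamma^+)^2\big).
\end{align*}
The last line holds for small $\mu$, by the bound on $\|g\|$ and Young's inequality. Summing over $t$ gives $\sum_t\|g_t\|^2<\infty$.

The steps thus tend to zero, and all limit points of $w_t$ are critical. There are finitely many critical points, so $w_t$ converges to one of them, $w_\infty$. It is nondegenerate, so $\|w_t-w_\infty\|=O(\|g_t\|)$ with a constant depending on $\mu$. By \eqref{eq:e}, the component of $e_{t+1}-e_t$ orthogonal to $w_\infty$ is
\[ O\big(|\gamma_t|\,(\|w_t-w_\infty\|+\|g_t\|)\big), \]
which is summable. Since $w_\infty^\top e_t\to0$, the sequence $e_t$ converges too.

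\emph{Step 5: the rate.} By Step 2, $w_\infty=\pm v_1$ unless the initial point lies in a null set depending on $\mu$. Consider the limiting $M$ and $H=N$ as operators on $v_1^\perp$. Since $H\preceq\lambda uu^\top+\mu h_{d-1}I$, \eqref{eq:aligned} gives, for small $\mu$,
\[ \lambda_{\max}(MH)\le\lambda\,u^\top Mu+C\mu\le1-\varepsilon/2. \]
On the other hand, $H\succeq H_0=\mu I+(\lambda-\mu)uu^\top$. A plane containing $e_\infty$ and $u$ is invariant under $M$ and $H_0$. On its orthogonal complement, $MH_0=\chi\mu I$. On the plane, $MH_0$ has determinant $\chi\lambda\mu$ and eigenvalues at most $1$. Therefore
\[ \lambda_{\min}(MH)\ge\lambda_{\min}(MH_0)\ge\chi\lambda\mu=\lambda^2\chi/\kappa. \]
For small $\mu$, the spectral radius of $I-2MH$ is then at most $1-2\lambda^2\chi/\kappa$. By \eqref{eq:w}, the projection $x_t$ of $w_t$ on $v_1^\perp$ obeys $x_{t+1}=(I-2MH)x_t+o(\|x_t\|)$, which yields the stated rate.

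Along any sequence $\mu_j\to0^+$, the conclusion thus holds almost surely for all large $j$. Its probability therefore tends to one.
\end{proof}

\begin{remark}
For large $d$, $a_0^2$ is of order $1/d$. If $\lambda\chi>1$, a factorization of the minimizer with this alignment is unstable at $\eta=2$. The proof shows that the oscillations cannot die out until the direction discarded by the first layer has turned far enough towards $u$. Note also that the $L-2$ middle layers are square. Such layers bring no acceleration on their own \cite{ablin}, yet here each of them adds $\alpha$ to $\chi$.
\end{remark}

\section{Attaining the limit with stochastic gradient descent} \label{sec:sgd}

We finally return to the general widths and the chart of \Cref{sec:bound}. Let $F=\E F_\omega$, where the sample losses $F_\omega$ have the same invariance as $F$, and have uniformly bounded derivatives up to order three. Each step uses a fresh sample. We write the gradient of $F_\omega$ at $W_*e^{\hat x}$ as $[\,0\ \ g(x)\,]e^{\hat x}$, so that $\E g(x)=Hx+O(\|x\|^2)$. We assume that
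\begin{equation} \label{eq:fisher}
\E\langle g(0),y\rangle^2=\langle y,Hy\rangle \qquad \forall y\in\R^{p\times n}.
\end{equation}
This is Fisher's identity. It holds for the cross-entropy loss when the labels follow the model at $W_*$.

Let $K=\E[g(0)^\top g(0)]$. By \eqref{eq:fisher}, $\tr(MK)=\tr(\calM H)$ for every symmetric $M$. In particular, if $H$ has the Kronecker form of \Cref{prop:bound}, normalized by $\tr S=1$, the two matrices called $K$ coincide. Let $\calF$ be the compact connected manifold of symmetric matrices with eigenvalues $m_1,\dots,m_n$. On $\calF$, define the vector field
\begin{gather*}
\Theta(M)=-\sum_{j,k}\nu_{jk}\,\Pi_jK\Pi_k,\\
\nu_{jk}=\tfrac12\min(c_j,c_k)(c_j-c_k)^2.
\end{gather*}
Its flow is a reweighted version of Brockett's double-bracket sorting flow \cite{brockett}.

\begin{theorem} \label{thm:sgd}
Train by either scheme from $(x_0,M_0)$, and let $\bar M$ solve $\bar M'=\Theta(\bar M)$ with $\bar M(0)=M_0$. For every $T>0$,
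\[ \max_{t\le T/\eta^2}\big(\|x_t\|+\|M_t-\bar M(\eta^2t)\|\big)\longrightarrow0 \]
in probability as $(\eta,x_0)\to0$, uniformly in $M_0$. Moreover, for almost every $M_0\in\calF$, the solution $\bar M$ converges to a matrix sorted against $K$.
\end{theorem}

\begin{proof}
Write $r=\|x\|$ and $\epsilon=\eta r^3+\eta^2r+\eta^3$. Let $\E'$ denote the expectation over the current sample.

\emph{Step 1: expansion of one step.} Let $Q_\ell=\sum_{k\ge\ell}\Pi_k$. In \Cref{lem:step}, we have $e^{\hat x}\xi_\ell e^{-\hat x}=\widehat{gQ_\ell}$. For small $x$ and $\eta g$, there is a unique factorization close to the identity,
\begin{equation} \label{eq:factor}
e^{-\eta\tau_L\widehat{gQ_L}}\cdots e^{-\eta\tau_1\widehat{gQ_1}}\,e^{\hat x}=(U_0\oplus U)\,e^{\hat y},
\end{equation}
with $U_0$ and $U$ orthogonal, and it is analytic in $(x,\eta g,M)$. By \Cref{lem:step}, $x^+=y$ and $M^+=U^\top MU$, up to $O(\eta^3)$.

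Conjugating \eqref{eq:factor} by $I_p\oplus(-I_n)$ shows that $y$ is odd and $U$ is even in $(x,\eta g)$. When $\eta g=0$, we have $y=x$ and $U=I$. A commutator $[\hat y_1,\hat y_2]$ is block diagonal, with lower block $y_2^\top y_1-y_1^\top y_2$. The Baker--Campbell--Hausdorff formula therefore gives
\begin{align*}
y&=x-\eta gM+O\big(\eta(\eta+r)^2\big),\\
\log U&=\tfrac\eta2\big(Mg^\top x-x^\top gM\big)+\eta^2\Gamma+O\big(\eta(\eta+r)^3\big),
\end{align*}
where
\[ \Gamma=\tfrac12\sum_{i<\ell}\tau_i\tau_\ell\big(Q_ig^\top gQ_\ell-Q_\ell g^\top gQ_i\big). \]
In the block $\Pi_j\Gamma\Pi_k$ with $j<k$, only the terms with $i\le j<\ell\le k$ survive. This block is thus $\frac12c_j(c_k-c_j)\Pi_jg^\top g\Pi_k$. Taking the commutator with $M$ multiplies it by $c_j-c_k$. Hence $\E'[M,\Gamma]=\Theta(M)+O(r)$, and
\begin{equation} \label{eq:drift}
\E'M^+=M+\eta^2\Theta(M)+\eta\,\psi_M(x)+O(\epsilon),
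\end{equation}
with $\psi_M(x)=\frac12\big[M,(\calM Hx)^\top x-x^\top(\calM Hx)\big]$. Also, $M^+-M=O(\eta(\eta+r))$.

\emph{Step 2: removing $\psi_M$.} Typically $r^2$ has order $\eta$, so $\eta\psi_M$ is as large as the main term of \eqref{eq:drift}. We show that it averages out, using a perturbed test function \cite{kushner}. Define
\[ q_M(x)=\int_0^\infty\psi_M\big(e^{-s\calM H}x\big)\,ds. \]
This is quadratic in $x$ and smooth in $M$. Its derivative at $x$ in the direction $\calM Hx$ equals $\psi_M(x)$. We claim that
\begin{equation} \label{eq:cancel}
\E\,q_M\big(\calM g(0)\big)=0.
\end{equation}
Each entry of $\psi_M(x)$ has the form $\langle x,\calJ\calM Hx\rangle$, where $\calJ$ is right multiplication by a skew-symmetric matrix. The same entry of $q_M(x)$ is $\langle x,\calS x\rangle$, where $\calS$ is symmetric and
\[ \calS\calM H+H\calM\calS=\sym(\calJ\calM H). \]
Multiplying by $\calM$ and taking traces yields
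\[ 2\tr(\calS\calM H\calM)=\tr(\calJ\calM H\calM)=0, \]
since $\calJ$ is skew-symmetric and $\calM H\calM$ is symmetric. By \eqref{eq:fisher}, this is \eqref{eq:cancel}.

By Step 1 and \eqref{eq:cancel},
\[ \E'q_{M^+}(x^+)=q_M(x)-\eta\,\psi_M(x)+O(\epsilon). \]
The corrected variable $\tilde M=M+q_M(x)$ therefore satisfies
\begin{equation} \label{eq:corrected}
\begin{split}
\E'\tilde M^+-\tilde M&=\eta^2\Theta(M)+O(\epsilon),\\
\tilde M^+-\tilde M&=O\big(\eta(\eta+r)\big).
\end{split}
\end{equation}

\emph{Step 3: summing the errors.} Let $V=\langle x,Hx\rangle$. By Step 1, there are $r_*,c>0$ such that, for $r\le r_*$ and small $\eta$,
\[ \E'V^+\le(1-c\eta)V+C\eta^2, \quad |V^+-V|\le C\eta(r+\eta). \]
With Young's inequality, these give
\begin{equation} \label{eq:V2}
\E'(V^+)^2\le(1-c\eta)V^2+C\eta^3.
\end{equation}
Stop the process at time $\lfloor T/\eta^2\rfloor$, or as soon as $r>r_*$. Sums below run over the steps taken, and $\delta=\|x_0\|^2+\sqrt\eta$. Summing the two drift inequalities gives
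\[ \E\sum\eta r_t^2\le C, \qquad \E\sum\eta r_t^4\le C\delta^2. \]
By the Cauchy--Schwarz inequality, $\E\sum\epsilon_t\le C\delta$. By \eqref{eq:corrected}, the martingale part of $\tilde M_t$ has total variance $O(\eta)$, so its maximum has expectation $O(\sqrt\eta)$ by Doob's inequality. By \eqref{eq:V2}, the stopped process $V_t^2+C\eta^3(T/\eta^2-t)$ is a nonnegative supermartingale. Hence $\Pr(\max_t V_t\ge v)\le C\delta^2/v^2$ for all $v>0$, and $\E\max_t r_t^2\le C\delta$. This bounds $\tilde M_t-M_t$, and shows that early stopping has probability $O(\delta)$. Altogether,
\[ \E\max_t\Big\|M_t-M_0-\eta^2\sum_{s<t}\Theta(M_s)\Big\|\le C\delta. \]
The projectors $\Pi_k$ are polynomials in $M$, so $\Theta$ is Lipschitz on $\calF$. Gronwall's inequality proves the first assertion.

\emph{Step 4: the limit.} A tangent vector to $\calF$ at $M$ is a symmetric matrix $D$ with $\Pi_kD\Pi_k=0$ for all $k$. For the analytic metric $\sum_{j\ne k}\nu_{jk}^{-1}\|\Pi_jD\Pi_k\|^2$, the field $\Theta$ is the negative gradient of $\tr(MK)$. On a compact manifold, every trajectory of an analytic gradient flow converges to a critical point \cite{loja}. Here the critical points are the matrices that commute with $K$.

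Suppose that such a matrix is not sorted against $K$. Then two common eigenvectors have eigenvalues $m<m'$ for $M$ and $k<k'$ for $K$. Rotating $M$ by an angle $\varphi$ in their plane changes $\tr(MK)$ by $-(m'-m)(k'-k)\sin^2\varphi$. The differential of the time-one map of the flow thus has an eigenvalue larger than one, and \Cref{lem:null} concludes.
\end{proof}

In other words, SGD assigns the directions of highest curvature to the earliest layers, where the effective step $\eta c_k$ is smallest. For a general Hessian this minimizes $\tr(\calM H)$, in line with \cite{blanc,li}. For a Kronecker product it also minimizes the condition number.

\begin{corollary} \label{cor:optimal}
In \Cref{thm:sgd}, assume that $Hx=SxK$, which always holds when $p=1$. For almost every $M_0$, the limit of $\bar M$ minimizes $\cond(\calM H)$ among all factorizations of $W_*$ with the given widths. Furthermore, for all widths and every $\kappa\ge\chi$ (with $n\ge2$), there is a two-class problem on $\Spd(d)$ with $\cond(H)=\kappa$ for which this minimum is $\kappa/\chi$.
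\end{corollary}

\begin{proof}
The first claim is the equality case of \eqref{eq:best}. For the second, choose $k_i>0$ with sum one and $k_1/k_n=\kappa$, such that $m_ik_i$ is non-increasing. Independently draw $i$ with probability $k_i$, $j$ uniformly in $\{1,\dots,p\}$, and $s$ uniformly in $\{1/2,2\}$. Let
\[ X=s\big(I+\sym(v_jv_{p+i}^\top)\big). \]
Use the logistic loss with logit $\log\det(WXW^\top)$, and draw the label from this model at $W_*$. Then \eqref{eq:fisher} holds. The logit equals $p\log s+x_{ji}+O(\|x\|^2)$, so $Hx$ is a positive multiple of $x\diag(k_i)$. The right-hand side of \eqref{eq:best} is then $m_1k_1/(m_nk_n)=\kappa/\chi$.
\end{proof}

\begin{remark}
\Cref{thm:gd} holds from random weights at a fixed step, but it concerns particular widths and gives no explicit bound on the transient. \Cref{thm:sgd} covers all widths, but it is local, and the sorting takes of the order of $\eta^{-2}$ steps. It describes the conditioning that SGD reaches, and does not by itself bound the total training time. All comparisons are between constant-step methods without momentum.
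\end{remark}

\section{Conclusion}

The collapse of semi-orthogonal congruence networks does not extend to their training by Riemannian gradient descent on the Stiefel manifolds. The redundant layers hold a preconditioner whose eigenvalues are set by the architecture and whose eigenvectors are learned. It improves local convergence by a factor of at most $L$ or $(L+1)/2$, depending on the metric, and both large steps and gradient noise can bring it to this limit. It remains open whether full-batch gradient descent from random weights does so for every sequence of widths, and what happens when the first rectifier is active.

\end{document}
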